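# A Lavrentiev Gap in the Control of Time Discretized Dynamic Contact Problems

Claude

*Autonomous unpublished manuscript*

We study the limit of vanishing step size for the distributed optimal control of dynamic, frictionless Kelvin–Voigt contact, discretized by the contact implicit Newmark scheme. We show that the discrete problems need not approximate the continuous one. Our examples, in two and three dimensions, are isotropic bodies with proportional damping and a flat face that initially touches a convex indenter. We construct a short time horizon, an initial velocity in $H^s$ for all $s<1$, a square integrable load and a target for which the continuous optimal value is zero, while the discrete optimal values have a positive lower limit. We then show how to close the gap. If the contact conditions are imposed up to a tolerance that vanishes more slowly than $\sqrt\tau$, together with a sufficiently large energy bound, then the optimal values and, along subsequences, the optimal controls converge for all finite energy data.

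**AMS MSC 2020:** 49M25, 49J40, 74M15, 65M12

**Keywords:** dynamic contact, optimal control, time discretization, Lavrentiev gap

## 1 Introduction

This work addresses the question whether optimal controls of time discretized dynamic contact problems approximate those of the time continuous problem. The body is linearly viscoelastic, the obstacle is rigid, and contact is described by the frictionless Signorini condition.

Müller and Schiela [11] discretize this control problem by the contact implicit Newmark scheme of Kane et al. [7]. For a fixed step size $\tau$, they prove existence and strong stationarity of minimizers, and they leave the limit $\tau\to0$ open. For the state equation alone, existence of weak solutions is studied, e.g., in [1, 5, 12, 13], and consistency of Newmark methods under regularity assumptions in [8]. Impact problems can have several solutions. This is shown for finitely many degrees of freedom in [14, 3], and in [16] for convolution complementarity problems of the type that arises for viscoelastic rods.

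Non-uniqueness alone does not decide the question. The control acts on the whole body, and one would expect a small correction of it to steer the scheme towards any prescribed solution. Our first result is that this can fail (Theorem 4.6 and Corollary 4.7). For the bodies in Assumption 4.1, a short time horizon and a suitable initial velocity in $\bigcap_{s<1}H^s$, the scheme produces no contact for any step size and any control in a fixed ball. The continuous problem has a solution with impacts for a control well inside this ball. Tracking that solution gives
$$\min(\mathrm P)<\liminf_{\tau\to0}\,\min(\mathrm P_\tau).$$
The example lies within the setting of [11], and the gap persists under small changes of load and target.

The mechanism is vectorial. An impulse that lifts the surface of a viscous half space at one point lowers it elsewhere. One impact can therefore cause a later and larger one. As in [14, 3, 16], we let impacts accumulate at the initial time. The main work is to supply their energy through the initial velocity, and to do so in a way that neither the control nor the discretization error can start the sequence.

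Our second result is an approximation that converges for all finite energy data, with no assumption on uniqueness or on the contact set (Theorem 5.2). It keeps the Newmark equations, bounds the energy and relaxes the contact conditions by a tolerance $\epsilon_\tau\gg\sqrt\tau$. Relaxing constraints is a known remedy for complementarity problems [15], for differential inclusions [10] and for the classical Lavrentiev phenomenon [2]. We know of no earlier result of either kind for the control of dynamic Signorini contact.

**Structure.** *Section 2* states the problems and provides a priori estimates and compactness. *Section 3* contains two results on the viscous half space. They are used in *Section 4* to construct the gap. *Section 5* treats the relaxed discretization, and *Section 6* lists open questions.

**Notation and Preliminaries.** Let $I=[0,T]$ and let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain with Dirichlet boundary $\Gamma_D$ and contact boundary $\Gamma_C$. We write $H=L^2(\Omega,\mathbb R^n)$, with product $(\cdot,\cdot)$ and norm $\|\cdot\|$, as well as $V=H^1_D(\Omega,\mathbb R^n)$, $H^{-1}=(H^1_0)^*$ and $U=L^2(I,H)$. The elasticity and viscosity forms $a,b$ are symmetric, bounded and coercive on $V$, with operators $A,B\colon V\to V^*$. We also regard $B$ as a self-adjoint operator in $H$ with domain $D(B)$.

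Points are written $x=(x',x_n)$, and $y_{(n)}$ is the last component of $y$. We set $\Sigma=\mathbb R^{n-1}\times(0,\infty)$. A subset of $C_c^\infty(\Sigma)$ is bounded if its members have a common compact support and each derivative is uniformly bounded. Constants $C$ never depend on $\tau$.

## 2 Dynamic Contact and Its Discretization

This section fixes both control problems and shows that limits of discrete states are continuous states.

### 2.1 Continuous Optimal Control Problem

The admissible displacements form the closed convex set
$$K=\{y\in V: y\cdot\nu\le\psi\text{ q.e. on }\Gamma_C\},$$
with contact normal $\nu$ and gap function $\psi$ as in [11]. Note that $K+H_0^1=K$. By finite energy data we mean $y_{ini}\in K$, $v_{ini}\in H$ and $f\in L^2(I,V^*)$. The contact force of a pair $(y,u)\in H^1(I,V)\times U$ is the functional
$$\Lambda(\phi)=\int_0^T(\dot y,\dot\phi)+\langle f+u-B\dot y-Ay,\phi\rangle\,dt+(v_{ini},\phi(0))$$
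on $\{\phi\in H^1(I,V):\phi(T)=0\}$.

**Definition 2.1 (Solutions).** A function $y\in H^1(I,V)$ with values in $K$ and $y(0)=y_{ini}$ is a *weak solution* for $u$ if $\Lambda(w-y)\le0$ for all $w\in H^1(I,V)$ with values in $K$ and $w(T)=y(T)$. It is *strong* if, in addition, $\ddot y\in L^2(I,V^*)$.

For $\alpha>0$ and $y_d\in C(I,H)$ we consider
$$\min\ J(y,u)=\tfrac12\|y-y_d\|_U^2+\tfrac\alpha2\|u\|_U^2\quad\text{s.t. $y$ is a weak solution for }u.\tag{P}$$
The formulation in [11] uses strong solutions. The solution in our counterexample is strong, so the gap occurs with either notion.

The next lemma combines an interior bound on the acceleration with interpolation, a technique that we take from [5]. We need the inequality
$$\|w\|^2\le C\|w\|_V\|w\|_{H^{-1}},\qquad w\in V.\tag{2.1}$$
To see it, let $\chi=\min(1,\operatorname{dist}(\cdot,\partial\Omega)/\delta)$. Then $(w,\chi w)\le\|w\|_{H^{-1}}(\|w\|_V+\|w\|/\delta)$, and the trace inequality on a boundary layer gives $(w,(1-\chi)w)\le C_1\delta\|w\|\|w\|_V$. Now choose $\delta=\|w\|/(2C_1\|w\|_V)$.

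**Lemma 2.2 (A Priori Estimates).** *Every weak solution satisfies*
$$\|y\|_{H^1(I,V)}+\|\dot y\|_{L^\infty(I,H)}\le C,\qquad\int_h^T\|\dot y(t)-\dot y(t-h)\|^2dt\le Ch,\tag{2.2}$$
*where $C$ depends only on the data and on a bound for $\|u\|_U$.*

*Proof.* Test functions with values in $H_0^1$ show that $\ddot y=f+u-B\dot y-Ay$ in $L^2(I,H^{-1})$ and $\dot y(0)=v_{ini}$ in $H^{-1}$. By (2.1),
$$\frac1h\int_h^T\|\dot y-\dot y(\cdot-h)\|^2dt\le C\|\ddot y\|_{L^2(I,H^{-1})}\|\dot y-\dot y(\cdot-h)\|_{L^2(h,T;V)}\to0\tag{2.3}$$
as $h\to0$. The function $d=\dot y-e^{-tB}v_{ini}$ satisfies $\|d(t)\|_{H^{-1}}\le C\sqrt t$. Hence (2.1) gives $h^{-1}\int_0^h\|d\|^2\le C\|d\|_{L^2(0,h;V)}\to0$, and therefore $h^{-1}\int_0^h\|\dot y\|^2\to\|v_{ini}\|^2$.

Extend $y$ by $y_{ini}$ to $t<0$ and let $D_hy=(y-y(\cdot-h))/h$. If $\varphi\colon I\to[0,1]$ is smooth and vanishes near $T$, then $w=y-h\varphi D_hy$ is admissible in Definition 2.1. We use
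$$(\dot y,D_h\dot y)=\tfrac12D_h\|\dot y\|^2+\tfrac1{2h}\|\dot y-\dot y(\cdot-h)\|^2$$
and let $h\to0$ to obtain
$$\int_0^T\varphi\,\langle B\dot y+Ay-f-u,\dot y\rangle\,dt\le\frac12\int_0^T\dot\varphi\|\dot y\|^2dt+\frac{\varphi(0)}2\|v_{ini}\|^2.$$
This energy inequality yields the first bound. The second then follows from (2.3). $\square$

### 2.2 Time-Stepping Scheme

Let $\tau=T/N$, $t_k=k\tau$ and $I_k=(t_{k-1},t_k]$. Let $U_\tau\subset U$ consist of the controls with constant values $u_k$ on $I_k$, and let $f_k$ be the mean of $f$ on $I_k$. With $(y_0,v_0)=(y_{ini},v_{ini})$, the scheme of [11, (3.16)] consists of the linear equations
$$\begin{aligned}y_k-y_{k-1}&=\tfrac\tau2(v_k+v_{k-1}),\\ v_k-v_{k-1}+B(y_k-y_{k-1})+\tfrac\tau2A(y_k+y_{k-1})+\lambda_k&=\tau(f_k+u_k)\end{aligned}\tag{2.4}$$
and the contact conditions
$$y_k\in K,\qquad\langle\lambda_k,w-y_k\rangle\le0\quad\forall w\in K.\tag{2.5}$$
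It is uniquely solvable [11, Thm. 4.4]. Problem $(\mathrm P_\tau)$ is the minimization of $J_\tau$ subject to (2.4)–(2.5), where $J_\tau$ is $J$ with the trapezoidal rule in the tracking term. We write $y_\tau$ for the piecewise linear interpolant of the $y_k$.

We also use the following relaxation of (2.5), with parameters $M,\epsilon\ge0$:
$$\max_k\|v_k\|^2+\|\dot y_\tau\|^2_{L^2(I,V)}\le M^2,\tag{2.6a}$$
$$\max_k\operatorname{dist}_V(y_k,K)\le\epsilon,\qquad\sum_{k=1}^N\langle\lambda_k,w_k-y_k\rangle\le\epsilon\quad\forall w\in K^N.\tag{2.6b}$$
Testing (2.4) with $y_k-y_{k-1}$ shows that solutions of (2.4)–(2.5) satisfy (2.6) with $\epsilon=0$ and $M=C(1+\|u\|_U)$.

**Lemma 2.3 (Compactness).** *Consider solutions of (2.4), (2.6) with fixed $M$, with $\tau,\epsilon\to0$ and with bounded controls $u_\tau$. Along a subsequence, $u_\tau\rightharpoonup u$ in $U$ and $y_\tau\to y$ in $C(I,H)$, where $y$ is a weak solution for $u$. Moreover, $J(y,u)\le\liminf J_\tau(y_\tau,u_\tau)$ along this subsequence.*

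*Proof.* By (2.6a), we may assume that $y_\tau\rightharpoonup y$ in $H^1(I,V)$, and hence $y_\tau\to y$ in $C(I,H)$. By (2.6b), $y$ has values in $K$ and each $\lambda_k$ vanishes on $H_0^1$. The linear interpolant of the $v_k$ is therefore bounded in $L^\infty(I,H)\cap H^1(I,H^{-1})$, and so it is precompact in $C(I,H^{-1})$. It differs from $\dot y_\tau$, and from the step function with values $v_{k-1}$, by $O(\tau)$ in $L^2(I,H^{-1})$. Thus this step function converges weakly to $\dot y$ in $U$, and (2.1) gives $\dot y_\tau\to\dot y$ strongly in $U$.

Take $w$ as in Definition 2.1, set $\phi_k=w(t_k)-y_k$, and insert (2.4) into $\sum\langle\lambda_k,\phi_k\rangle\le\epsilon$. The inertial part is
$$(v_{ini},\phi_0)-(v_N,\phi_N)+\sum_k(v_{k-1},\phi_k-\phi_{k-1}).$$
It converges to the corresponding part of $\Lambda(w-y)$, since $\phi_N\to0$ in $H$. The remaining quadratic terms are $\frac12b(y_N,y_N)-\frac12b(y_0,y_0)+\int_0^Ta(y_\tau,y_\tau)\,dt+O(\tau)$, which are weakly lower semicontinuous. All other terms converge. Hence $\Lambda(w-y)\le0$. The statement on $J$ is immediate. $\square$

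In particular, weak solutions exist, and $\inf(\mathrm P)\le\liminf\min(\mathrm P_\tau)$ always holds.

## 3 The Viscous Half Space

On small scales, viscosity dominates elasticity. We therefore examine the system
$$\dot w-\operatorname{div}\sigma(w)=0\ \text{ in }\{x_n>0\},\qquad-\sigma(w)e_n=p\,e_n\ \text{ on }\{x_n=0\},\tag{3.1}$$
where $\sigma(w)=\nabla w+\nabla w^\top+\mu\operatorname{div}w\,\mathrm{Id}$ and $\mu>0$. We set $\kappa^2=1/(2+\mu)<1/2$.

### 3.1 Response to a Surface Pressure

**Lemma 3.1 (Change of Sign).** *For zero initial data and $p\in C_c^\infty(\Sigma)$, the normal trace of the solution of (3.1) is the space-time convolution $g*p$. Here $g(x',t)=t^{-n/2}g(x'/\sqrt t,1)$, and $g(\cdot,1)$ is a Schwartz function. The displacement kernel $G=\int_0^tg\,ds$ is negative at some point with $x'\ne0$.*

*Proof.* The Fourier transform in $x'$ gives self-adjoint operators $B(\xi)$ on $L^2(\mathbb R_+,\mathbb C^n)$. Their forms have domain $H^1(\mathbb R_+)$ and are polynomial in $\xi$. By Korn's inequality, they dominate $c_1(\|w'\|^2+|\xi|^2\|w\|^2)$. With $\delta_0w=w_{(n)}(0)$, we have $\hat g(\xi,t)=\langle\delta_0,e^{-tB(\xi)}\delta_0\rangle$, and the scaling law follows from that of (3.1).

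Write $e^{-B(\xi)}$ as a Dunford integral over the contour $c_1|\xi|^2/2-1+|s|+is$, $s\in\mathbb R$. On it, the resolvent and its $\xi$-derivatives are bounded from $(H^1)^*$ to $H^1$ by powers of $1+|\xi|$. All derivatives of $\hat g(\cdot,1)$ therefore have Gaussian decay.

Next we compute $\langle\delta_0,(1+B(\xi))^{-1}\delta_0\rangle$ for small $\xi=\xi_1e_1$, following Lamb [9]. Let $X=\xi_1^2$, $q_1=\sqrt{X+\kappa^2}$ and $q_2=\sqrt{X+1}$. We use the ansatz $w=\nabla\phi_1+\partial_n\phi_2\,e_1-\partial_1\phi_2\,e_n$ with $\phi_l=a_le^{i\xi_1x_1-q_lx_n}$. The boundary conditions read
$$(1+2X)a_2=2i\xi_1q_1a_1,\qquad(1+2X)a_1+2i\xi_1q_2a_2=-1.$$
The normal trace $-q_1a_1-i\xi_1a_2$ then equals
$$F(X)=\frac{\sqrt{X+\kappa^2}}{(1+2X)^2-4X\sqrt{X+\kappa^2}\sqrt{X+1}}.$$
Thus $F(\xi_1^2)$ is the Fourier transform of $\int_0^\infty e^{-t}g\,dt=\int_0^\infty e^{-t}G\,dt$.

Suppose that $G\ge0$. The Taylor coefficients of $Y\mapsto F(-Y)$ at zero are then even moments of a nonnegative function, divided by factorials, so they are nonnegative. The denominator of $F$ is positive on $[-\kappa^2,0]$, so $F(-Y)$ is analytic at every point of $[0,\kappa^2)$. By Pringsheim's theorem, its Taylor series converges there, and $F(-Y)$ is nondecreasing. This contradicts $F(0)=\kappa>0=F(-\kappa^2)$. $\square$

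We extend $g$ and $G$ by zero to $t\le0$. Then $G$ is smooth on $\{x'\neq0\}\times\mathbb R$, and
$$\|g(\cdot,t)\|_{L^1}\le Ct^{-1/2},\qquad\|G(\cdot,t)\|_{L^1}\le Ct^{1/2},\qquad|G(x',t)|\le Ct^{5-n/2}|x'|^{-8}.\tag{3.2}$$

### 3.2 Boundary Motions Generated by Initial Velocities

Any smooth normal velocity of the boundary can be approximated by a force-free motion. We need a bound on the cost of this approximation.

**Lemma 3.2 (Quantitative Approximation).** *Let $\varphi$ range over a bounded subset of $C_c^\infty(\Sigma)$. For all large $d\in\mathbb N$ there is a smooth solution $w$ of (3.1) with $p=0$ such that, for every $l$ and all space-time derivatives of order $|\iota|\le l$,*
$$\|w_{(n)}-\varphi\|_{H^3(\Sigma)}\le C_ld^{-l},\qquad|\partial^\iota w(x,t)|\le e^{C_ld}e^{-t}(1+|x|)^{-l}.$$

*Proof.* Fix $0\le\vartheta\in C_c^\infty(1,2)$, $\vartheta\ne0$, and let $\theta(t)=\int\vartheta(\omega)e^{-\omega t}d\omega$. Then $\varphi(x',t)=\theta(t)\varphi_1(x',e^{-t})$, where $\varphi_1(x',s)$ is smooth and supported in $s_0\le s<1$ for some $s_0>0$.

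Cut $\varphi_1$ off smoothly to the frequencies $|\xi|\le d^{1/4}$, and let $\varphi_2$ be the Chebyshev partial sum of degree $d$ of the result with respect to $s\in[0,1]$. Then $\varphi_1-\varphi_2=O(d^{-l})$ in $C^3([0,1],H^3)$ for every $l$. To remove the low powers of $s$, we multiply by
$$\Pi(s)=\sum_{i\ge s_0d/2}\binom di s^i(1-s)^{d-i}\in[0,1].$$
Hoeffding's inequality gives $1-\Pi\le e^{-s_0^2d/2}$ on $[s_0,1]$. By Markov's inequality for polynomials, each derivative costs at most a factor $Cd^2$. Hence
$$\varphi_1-\Pi\varphi_2=(1-\Pi)\varphi_1+\Pi(\varphi_1-\varphi_2)=O(d^{-l})$$
in the same norm. Write $\Pi\varphi_2=\sum_{s_0d/2\le i\le2d}a_i(x')s^i$. The coefficients of a polynomial of degree $2d$ are at most $e^{Cd}$ times its maximum on $[0,1]$. Therefore $\|\hat a_i\|_{C^l}\le e^{C_ld}$.

For $\kappa^2\omega>|\xi|^2$, put $q_1=\sqrt{\kappa^2\omega-|\xi|^2}$, $q_2=\sqrt{\omega-|\xi|^2}$ and
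$$\Phi_{\xi,\omega}=e^{i\xi\cdot x'}\left[\Big(1-\frac{2|\xi|^2}\omega\Big)\begin{pmatrix}i\xi\,q_1^{-1}\sin q_1x_n\\\cos q_1x_n\end{pmatrix}+\frac2\omega\begin{pmatrix}-i\xi\,q_2\sin q_2x_n\\|\xi|^2\cos q_2x_n\end{pmatrix}\right].$$
The first summand is a gradient and the second is divergence free, which gives $-\operatorname{div}\sigma(\Phi)=\omega\Phi$. At $x_n=0$ one finds $\Phi=e^{i\xi\cdot x'}e_n$ and $\sigma(\Phi)e_n=0$. Hence
$$w=(2\pi)^{1-n}\operatorname{Re}\sum_m\iint\hat a_m(\xi)\,\vartheta(\omega-m)\,e^{-\omega t}\,\Phi_{\xi,\omega}\,d\omega\,d\xi$$
solves (3.1) with $p=0$ and has the normal trace $\theta(t)(\Pi\varphi_2)(x',e^{-t})$. This proves the first estimate.

For large $d$, we have $1\le q_1,q_2\le C\sqrt d$ on the support of the integrand. Substituting $q_1$ or $q_2$ for $\omega$ turns each term into a Fourier integral in $x$ with a smooth, compactly supported amplitude. Integration by parts gives the second estimate. $\square$

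## 4 A Gap Between the Discrete and the Continuous Problem

Throughout this section we work in the following setting.

**Assumption 4.1.** *Let $\beta=\frac32-\frac n4$, $T\le1$ and $y_{ini}=0$, and assume:*

1. *In $\{|x|<3\}$, the domain $\Omega$ coincides with $\{x_n>0\}$. The set $\Gamma_D$ has positive measure and does not meet this ball, and $\Gamma_C=\{x_n=0,\ |x'|<1\}$.*
2. *$b(y,w)=\int_\Omega\sigma(y):\nabla w\,dx$ with $\sigma$ as in (3.1), and $a=c\,b$ for some $c>0$.*
3. *$\nu=-e_n$ and $\psi=\psi_0|x'|^{2\beta}$ for some $\psi_0>0$.*

The shear viscosity has been normalized by the choice of the time unit. The constraint reads $\psi+y_{(n)}\ge0$, and for $n=2$ the obstacle is a parabola. The exponent $\beta$ is dictated by Lemma 4.3: a control of unit norm moves the boundary by at most $Ct^\beta$.

### 4.1 The Scheme Without Contact

Rational time-stepping schemes can be written as averages of the exact semigroup [6, 4]. For the displacements of the trapezoidal rule, the weights are nonnegative. Let $\rho(\omega)=(1-\tau\omega/2)/(1+\tau\omega/2)$, let $L_i$ be the Laguerre polynomials, and define
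$$m_k(s)=2e^{-2s/\tau}\sum_{i<k}(-1)^iL_i(4s/\tau),\qquad s>0.$$

**Lemma 4.2 (Newmark Weights).** *We have $m_k\ge0$ and*
$$\int e^{-\omega s}m_k\,ds=\frac{1-\rho(\omega)^k}\omega,\qquad\int m_k\,ds=\int m_k^2\,ds=t_k,\qquad\int s\,m_k\,ds=\frac{t_k^2}2.\tag{4.1}$$
*Moreover, if $\phi\in C_c^\infty(0,\infty)$ is supported in an interval of length $\ell$, then*
$$\int_{t_k/16}^{2t_k}m_k\,ds\ge\frac{t_k}2,\qquad\Big|\int\dot\phi\,m_k\,ds\Big|\le2\ell\|\dot\phi\|_\infty.\tag{4.2}$$

*Proof.* The functions $e^{-x/2}L_i(x)$ are orthonormal and have the Laplace transforms $(z-\frac12)^i(z+\frac12)^{-i-1}$. This gives the transform and the $L^2$ norm of $m_k$. Expansion at $\omega=0$ gives the two moments.

Positivity is classical. By the generating function of the $L_i$ and Mehler's formula for the Hermite polynomials $H_i$, see [17],
$$\sum_{k\ge0}z^k\sum_{i\le k}(-1)^iL_i(2x^2)=\frac{e^{2x^2z/(1+z)}}{1-z^2}=\frac1{\sqrt{1-z^2}}\sum_{i\ge0}\frac{H_i(x)^2}{2^i\,i!}z^i.$$
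The right hand side has nonnegative coefficients.

By (4.1) and the inequalities of Cauchy–Schwarz and Markov, each of the intervals $(0,t_k/16)$ and $(2t_k,\infty)$ carries mass at most $t_k/4$. Finally, $|\rho|=1$ on the imaginary axis, so $|\omega\hat m_k(\omega)|\le2$. Plancherel's theorem and Carlson's inequality give
$$\Big|\int\dot\phi\,m_k\,ds\Big|\le\pi^{-1}\|\hat\phi\|_{L^1}\le2\big(\|\phi\|_{L^2}\|\dot\phi\|_{L^2}\big)^{1/2}\le2\ell\|\dot\phi\|_\infty.\qquad\square$$

**Lemma 4.3 (Influence of Volume Forces).** *There is a constant $C$, independent of $T\le1$, with the following properties.*

1. *The solution of (2.4) with zero initial data, $f=0$ and $\lambda=0$ satisfies $\|y_k\|_{L^\infty(\Gamma_C)}\le Ct_k^\beta\|u\|_U$.*
2. *If $\dot v^*+Bv^*=f^*\in L^2(0,\infty;H)$ and $v^*(0)=0$, then $\|\int m_kv^*ds\|_{L^\infty(\Gamma_C)}\le Ct_k^\beta\|f^*\|_{L^2(0,\infty;H)}$.*

*Proof.* Local $H^2$ regularity at the flat face and the Gagliardo–Nirenberg inequality give
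$$\|w\|_{L^\infty(\Gamma_C)}\le C\|w\|^{1-n/4}\|Bw\|^{n/4},\qquad w\in D(B).$$
For forces of unit norm, it therefore suffices to show $\|w\|\le Ct_k^{3/2}$ and $\|Bw\|\le Ct_k^{1/2}$ for the two functions in question.

In part 1, the energy estimate gives $\|v_k\|\le\tau\sum_{i\le k}\|u_i\|\le t_k^{1/2}$, and so $\|y_k\|\le t_k^{3/2}$. Summation of (2.4) yields
$$(1+\tfrac{c\tau}2)By_k=\tau\sum_{i\le k}u_i-v_k-c\tau\sum_{i<k}By_i,$$
and Gronwall's lemma bounds $\|By_k\|$. In part 2, we have $\|v^*(s)\|\le\sqrt s$ and $\|Bv^*\|_{L^2(0,\infty;H)}\le1$. Both bounds follow from (4.1), $m_k\geq0$ and the Cauchy–Schwarz inequality. $\square$

### 4.2 A Cascade of Impacts

We first design the contact pressure and the motion of the boundary. For $R>1$, we rescale displacements and pressures by
$$(\Theta Z)(x',t)=R^{-\beta}Z(R^{1/2}x',Rt),\qquad p_j(x',t)=R^{j(3/2-\beta)}p(R^{j/2}x',R^jt).$$
Then $\Theta\psi=\psi$, and
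$$G*p_j=\Theta^j(G*p),\qquad\iint p_j=R^{-j(2-\beta)}\iint p,\qquad\|p_j\|_{L^2(\Sigma)}=R^{-j/4}\|p\|_{L^2(\Sigma)}.\tag{4.3}$$

**Lemma 4.4 (Boundary Profile).** *There are $R>1$, $t_*>0$, $c_0>0$, a nonzero $0\le p\in C_c^\infty(\Sigma)$, and functions $Z_j$ with $Z_j(\cdot,0)=0$ and $\{\partial_tZ_j\}$ bounded in $C_c^\infty(\Sigma)$, such that the following holds for all large $j_0$. Set*
$$T=t_*R^{-j_0},\qquad\bar p=\sum_{j\ge j_0}p_j,\qquad Z=\sum_{j\ge j_0}\Theta^jZ_j.$$

1. *For $0<t\le T$, the function $W=\psi+Z+e^{-ct}\,G*\bar p$ satisfies $W\ge0$ and $W\bar p=0$.*
2. *For every $\tau$ and $0<t_k\le T$, we have $\psi+\sum_{j\ge j_0}\int m_k\,\partial_t(\Theta^jZ_j)\,ds\ge c_0t_k^\beta$ on $\mathbb R^{n-1}$.*

*Proof.* We choose, in this order, a patch $P$, the ratio $R$ and a duration $\delta$.

*The pulse.* By Lemma 3.1 and scaling, there are a unit vector $x_*$ and a time $t_*>0$ with $G(x_*,t_*)=\min_{[0,t_*]}G(x_*,\cdot)<0$. Let $\gamma=0.99\,\psi_0/|G(x_*,t_*)|$. On a small closed ball $P\subset\{\frac12<|x'|<\frac32\}$ around $x_*$,
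$$\psi+\gamma G>0\ \text{ on }P\times[0,t_*],\qquad\psi+\gamma G<\psi/80\ \text{ on }P\times\{t_*\}.\tag{4.4}$$
Let $\chi\colon\mathbb R^{n-1}\to[0,1]$ be smooth, supported in $P$ and equal to one near $x_*$. Fix smooth probability densities $\pi_1$ and $\pi_2$, supported in $\{\chi=1\}$ and in $(0,1)$. For $\delta<t_*/6$, define
$$p=\gamma R^{2-\beta}\,\pi_1(x')\,\delta^{-1}\pi_2\Big(\frac{t-t_*}\delta\Big),\qquad E^-=\sum_{j\ge1}G*p_j,\qquad E=E^-+G*p.$$
As $R\to\infty$, the mass of $\sum_{j\ge1}p_j$ tends to $\gamma$ and its support shrinks to the origin. Hence $E^-\to\gamma G$ uniformly on $P\times[0,2t_*]$, and uniformly in $\delta$. By (3.2), $|E|\le CR^{-\beta}$ for $|x'|\ge R^{1/4}$ and $t\le2t_*$. We fix $R\ge256$ so large that, for all $\delta$, (4.4) holds with $E^-$ in place of $\gamma G$, and
$$|E|\le\psi\quad\text{for }|x'|\ge R^{1/4},\ t\le2t_*.\tag{4.5}$$

On $P\times[t_*-\delta,t_*+3\delta]$, the derivative $\partial_tE^-$ is bounded uniformly in $\delta$. There, (3.2) also gives $|G*p|\le C\delta^{1/2}$ and $|g*p|\le C\delta^{-1/2}$. We fix $\delta$ so small that
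$$|\psi+E|<\psi/64,\qquad\delta|\partial_tE|<\psi/64\qquad\text{on }P\times[t_*-\delta,t_*+3\delta].\tag{4.6}$$
For large $j$, (4.6) also holds for $E_j=\exp(-cR^{-j}t)E$. Finally, $|G*p_j|\le CR^{-j\beta}(R^jt)^{1/2}$ and $\beta>\frac12$. Thus $|E|\le C_E$ for $t\le2t_*$, with some $C_E>0$.

*The boundary motion.* We choose smooth functions as follows:

- $\eta$ has values in $[0,1]$ and support in $(-1,3)$, equals one on $[0,2]$, and satisfies $|\dot\eta|\le2$.
- $\zeta$ has values in $[0,1]$ and support in $\{|x'|<2R^{1/4}\}$, and equals one for $|x'|\le R^{1/4}$.
- $h_1$ is nondecreasing, vanishes for $t\le\frac32t_*/R$ and is constant for large $t$. On $I_*=[2t_*/R,2t_*]$, it satisfies $h_1\ge1$ and $\dot h_1>0$.
- $h_2$ is nondecreasing, vanishes for $t\le t_*+\delta$ and equals one for $t\ge t_*+2\delta$.

With $\eta_\delta=\eta((t-t_*)/\delta)$, let $Z_j=Q+D_j$, where
$$Q=C_E\big(\chi h_2+(1-\chi)\zeta h_1\big),\qquad D_j=-\chi\eta_\delta(\psi+E_j).$$
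So $Q$ is a nondecreasing lift, and $D_j$ is a short dip that is shallow compared with $\psi$.

*Part 1.* The intervals $R^{-j}I_*$, $j\ge j_0$, cover $(0,2T]$. For $t\in I_*$, the later pulses have not started and the other dips vanish. Therefore
$$\Theta^{-j}W=\chi\big[(1-\eta_\delta)(\psi+E_j)+C_Eh_2\big]+(1-\chi)\big[\psi+E_j+C_E\zeta h_1\big]+\sum_{i\ge j_0,\,i\ne j}\Theta^{i-j}Q.$$
Note that $\psi+E_j\ge\min(\psi,\psi+E)$. On $P$, the first bracket is nonnegative: by (4.4) for $t\le t_*$, by $\eta_\delta=1$ up to $t_*+2\delta$, and by $h_2=1$ afterwards. The second bracket is nonnegative by (4.5) and $|E|\le C_E$. Hence $W\ge0$.

On $\operatorname{supp}p$, we have $\chi=\eta_\delta=1$ and $h_2=0$. The lifts with $i>j$ are supported in $\{|x'|\le\frac12\}$, and those with $i<j$ vanish for $t\le\frac32t_*$. Hence $\Theta^{-j}W=0$ on $\operatorname{supp}p$.

*Part 2.* By (4.6), $\delta|\partial_tD_j|\le\psi/16$. The second estimate in (4.2) gives $|\int m_k\,\partial_t(\Theta^jD_j)\,ds|\le\psi/2$. The dips have disjoint supports in space, so the same bound holds for their sum.

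The lifts contribute nonnegative terms, because $m_k\ge0$. If $s\in R^{-j}I_*$ and $|x'|^2\le s/(8t_*)$, then
$$\partial_t(\Theta^jQ)(x',s)=C_ER^{j(1-\beta)}\dot h_1(R^js)\ge c_1s^{\beta-1}$$
with some $c_1>0$. For $|x'|^2\le t_k/(128t_*)$, the first estimate in (4.2) shows that the lifts contribute at least $c_1(2t_k)^{\beta-1}t_k/2$. For all other $x'$, the remaining term $\psi/2$ is at least a fixed multiple of $t_k^\beta$. $\square$

### 4.3 Realization in the Body

We now generate $Z$ by an initial velocity. The exponent $\beta$ makes the $L^2$ norm of volume forces invariant under our rescaling, while the $L^2$ norm of initial velocities gains the factor $R^{-j/2}$. This gain pays for the cost in Lemma 3.2.

**Lemma 4.5 (Data and State).** *For all large $j_0$ there are $v_{ini}\in\bigcap_{s<1}H^s(\Omega,\mathbb R^n)$, $f^*\in L^2(0,\infty;H)$ and $\bar u\in U$ with the following properties.*

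1. *The solution of $\dot v+Bv=f^*$, $v(0)=v_{ini}$, satisfies $v_{(n)}=\partial_tZ$ on $\Gamma_C\times(0,\infty)$.*
2. *For $f=0$ and the control $\bar u$, there is a strong solution $\bar y$ with contact pressure $e^{-ct}\bar p$.*
3. *$\|v_{ini}\|+\|f^*\|_{L^2(0,\infty;H)}+\|\bar u\|_U\to0$ as $j_0\to\infty$.*

*Proof.* Let $\chi_0$ be a smooth cutoff with support in $\{|x|<2\}$ that equals one for $|x|\le\frac32$. Let $\chi_1\in C_c^\infty([0,1))$ equal one near zero. For a scalar $\ell$ and a vector $q=(q',q_{(n)})$ on the plane, the field
$$\mathcal E(\ell,q)=\chi_1(x_n)\big(\ell e_n+x_n(q'-\nabla'\ell,\ \kappa^2q_{(n)})\big)$$
has the trace $\ell e_n$ and satisfies $\sigma(\mathcal E)e_n=q$ at $x_n=0$.

*The initial velocity.* Apply Lemma 3.2 to $\varphi_j=\partial_tZ_j$ with $d=\lceil\sqrt j\,\rceil$, and call the result $w_j$. With $\chi^j=\chi_0(R^{-j/2}\cdot)$, set
$$\tilde w_j=\chi^jw_j+\mathcal E\big(\chi^j(\varphi_j-w_{j,(n)}),\,-\sigma(\chi^jw_j)e_n\big).$$
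For large $j$, this field is traction free and has the normal trace $\varphi_j$. By Lemma 3.2, its residual in (3.1) has space-time $L^2$ norm at most $Cj^{-2}+e^{C\sqrt j}R^{-j}$. The first term comes from the trace error, and the second from the terms that contain derivatives of $\chi^j$.

The rescaled field $v^j(x,t)=R^{j(1-\beta)}\tilde w_j(R^{j/2}x,R^jt)$ is supported in $\{|x|<3\}$ and has values in $D(B)$. Since $2-\beta=(n+2)/4$, the force $f^j=\dot v^j+Bv^j$ obeys the same $L^2$ bound. Scaling and interpolation also give
$$\|v^j(0)\|_{H^s}\le e^{C\sqrt j}R^{-j(1-s)/2},\qquad0\le s\le1.$$
Hence $v_{ini}=\sum_{j\ge j_0}v^j(0)$ and $f^*=\sum_{j\ge j_0}f^j$ are tails of absolutely convergent series in the stated spaces. The sum $v=\sum_{j\geq j_0} v^j$ converges in $L^2(0,\infty;V)$, and part 1 follows.

The displacement $z=\int_0^tv\,ds$ has the normal trace $Z$ on $\Gamma_C$. Because $A=cB$, it satisfies
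$$\ddot z+B\dot z+Az=f^*+c\Big(v_{ini}-v+\int_0^tf^*ds\Big)=:u_1.$$
The norm $\|u_1\|_U$ tends to zero as $j_0\to\infty$.

*The impacts.* Let $w$ solve (3.1) with the pressure $\bar p$ and zero initial data. For large $j_0$, the pressure is supported in $\{|x'|\le\frac12\}$, and $\|\bar p\|_{L^2(\Sigma)}\to0$ by (4.3). By local parabolic regularity, $w$ is smooth on $\{1\le|x|\le3,\ x_n\geq0\}\times[0,1]$, and each derivative is bounded there by $C\|\bar p\|_{L^2}$. Set
$$\tilde w=\chi_0w+\mathcal E\big(0,\ \chi_0\sigma(w)e_n-\sigma(\chi_0w)e_n\big),\qquad\langle\ell_{\bar p},\phi\rangle=\int_{\Gamma_C}\bar p\,\phi_{(n)}\,dx'.$$
Then $\partial_t\tilde w+B\tilde w=\ell_{\bar p}+\tilde f$ with $\|\tilde f\|_U+\|\tilde w\|_U\le C\|\bar p\|_{L^2}$. The displacement $\tilde z=e^{-ct}\int_0^t\tilde w\,ds$ has zero initial data and the normal trace $e^{-ct}G*\bar p$ on $\Gamma_C$. From $\partial_t\tilde z+c\tilde z=e^{-ct}\tilde w$ we obtain
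$$\partial_t^2\tilde z+B\partial_t\tilde z+A\tilde z=e^{-ct}\ell_{\bar p}+u_2,\qquad u_2=e^{-ct}(\tilde f-c\tilde w)-c\,\partial_t\tilde z,$$
and $\|u_2\|_U\to0$.

Let $\bar y=z+\tilde z$ and $\bar u=u_1+u_2$. Then $\bar y\in H^1(I,V)\cap H^2(I,V^*)$, and $\psi+\bar y_{(n)}=W$ on $\Gamma_C$. By Lemma 4.4, $\bar y$ has values in $K$, and every admissible $\phi$ satisfies
$$\Lambda(\phi-\bar y)=-\int_0^T\!\!\int_{\Gamma_C}e^{-ct}\bar p\,(\psi+\phi_{(n)})\,dx'\,dt\le0.\qquad\square$$

### 4.4 The Gap

**Theorem 4.6 (A Solution That the Scheme Cannot Reach).** *Let Assumption 4.1 hold and let $f=0$. There is $r>0$ such that, for every $\varepsilon>0$, there are $T\in(0,1]$, $v_{ini}\in\bigcap_{s<1}H^s$ and $\bar u\in U$ with $\|\bar u\|_U\le\varepsilon$ and the following properties.*

1. *For every $N$ and every $u\in U_\tau$ with $\|u\|_U\le r$, the solution of (2.4)–(2.5) satisfies $\lambda_k=0$ and $\psi+y_{k,(n)}>0$ on $\Gamma_C$ for $k=1,\dots,N$.*
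2. *The continuous problem has a strong solution $\bar y$ for $\bar u$ whose contact force is not zero.*

*Proof.* We take the data from Lemma 4.5. Part 2 holds because the pulses with $j>j_0$ occur within $(0,T)$.

For part 1, let $y_k$ solve the linear equations (2.4) with $\lambda=0$. Define
$$\tilde v_k=\rho(B)^kv_{ini},\qquad\tilde y_k=B^{-1}(v_{ini}-\tilde v_k).$$
This pair solves the same equations with the control $\frac c2B(\tilde y_k+\tilde y_{k-1})$, whose norm in $U$ is at most $2c\|v_{ini}\|$. By the first part of Lemma 4.3,
$$\|y_k-\tilde y_k\|_{L^\infty(\Gamma_C)}\le Ct_k^\beta(\|u\|_U+\|v_{ini}\|).$$
With $v$ from Lemma 4.5 and $v^*$ from Lemma 4.3, the spectral theorem and (4.1) give
$$\tilde y_k=\int_0^\infty m_k\,e^{-sB}v_{ini}\,ds=\int_0^\infty m_kv\,ds-\int_0^\infty m_kv^*ds.$$
We apply the second part of Lemma 4.4 to the first integral, and the second part of Lemma 4.3 to the other. Altogether,
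$$\psi+y_{k,(n)}\ge\Big(c_0-C_2\big(\|u\|_U+\|v_{ini}\|+\|f^*\|_{L^2(0,\infty;H)}\big)\Big)t_k^\beta\quad\text{on }\Gamma_C.$$
This holds pointwise, since $y_k\in D(B)$ is continuous there. The constants $c_0$ and $C_2$ do not depend on $j_0$.

Set $r=c_0/(4C_2)$, and take $j_0$ so large that the sum of norms in Lemma 4.5 is at most $\min(r,\varepsilon)$. The gap is then at least $c_0t_k^\beta/2$. So the linear solution satisfies (2.5), and by uniqueness it is the solution of the contact scheme. $\square$

**Corollary 4.7 (Lavrentiev Gap).** *Take the data of Theorem 4.6 with $\varepsilon<r$, and let $y_d=\bar y$.*

1. *For the load $f=\bar u$ and every $\alpha>0$,*
$$0=\min(\mathrm P)<\liminf_{\tau\to0}\,\min(\mathrm P_\tau).$$
*The strict inequality between the two optimal values persists for all $(f,y_d)$ in a neighborhood of $(\bar u,\bar y)$ in $U\times C(I,H)$.*

2. *For $f=0$ and all sufficiently small $\alpha$,*
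$$\inf(\mathrm P)\le\tfrac\alpha2\varepsilon^2<\tfrac\alpha2r^2\le\liminf_{\tau\to0}\,\min(\mathrm P_\tau).$$

*Proof.* Let $\|f\|_U<r$, and let $J_{lin}$ be the optimal value of the linear-quadratic problem without obstacle. By Theorem 4.6, a discrete control either has norm greater than $r-\|f\|_U$ or produces no contact. Lemma 2.3, which also applies with $K=V$, gives
$$\liminf_{\tau\to0}\,\min(\mathrm P_\tau)\ge\min\big\{J_{lin},\ \tfrac\alpha2(r-\|f\|_U)^2\big\}.$$
On the other hand, $(\bar y,\bar u-f)$ is feasible, so
$$\inf(\mathrm P)\le\tfrac12\|\bar y-y_d\|_U^2+\tfrac\alpha2\|\bar u-f\|_U^2.$$
Both bounds are continuous in $(f,y_d)$.

The contact force of $\bar y$ is nonzero and concentrated on the boundary, so no control in $U$ produces $\bar y$ without obstacle. Since $J_{lin}$ is attained, it is positive for $y_d=\bar y$. This proves part 1. Also, $J_{lin}/\alpha\to\infty$ as $\alpha\to0$, because otherwise a weak limit of minimizing controls would produce $\bar y$. This proves part 2. $\square$

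**Remark 4.8.** On the support of $\bar p$, the gap $W$ is smooth and attains its minimum zero, so $\partial_tW=0$ there. The contact force of $\bar y$ therefore does no work. Requiring the exact energy balance in (P) does not remove the gap.

## 5 Convergence of a Relaxed Discretization

We return to the general setting of Section 2. Let $(\mathrm P_\tau^{M,\epsilon})$ be the problem of minimizing $J_\tau$ over $(y,v,\lambda,u)$ subject to the Newmark equations (2.4) and the relaxed conditions (2.6). Its feasible points can follow every weak solution, because the contact force may now be prescribed.

**Lemma 5.1 (Recovery).** *Let $\bar y$ be a weak solution for $\bar u$, and let $u_k$ be the mean of $\bar u$ on $I_k$. For small $\tau$, there is a solution of (2.4), (2.6) with $M=C$ and $\epsilon=C\sqrt\tau$ such that $\max_k\|y_k-\bar y(t_k)\|_V\le C\sqrt\tau$. The constant depends only on the data and on a bound for $\|\bar u\|_U$.*

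*Proof.* Let $\Lambda$ be the contact force of $(\bar y,\bar u)$, and let $\phi_k$, $k=1,\dots,N$, be the hat function on $I$ centered at $t_{k-1}$. We define $\langle\lambda_k,w\rangle=\Lambda(\phi_kw)$ and solve the linear equations (2.4).

*Error equations.* Let $\hat v_0=v_{ini}$ and $\hat v_k=(\bar y(t_k)-\bar y(t_{k-1}))/\tau$. With $F=f+\bar u-B\dot{\bar y}-A\bar y$, we have $\lambda_k=\hat v_{k-1}-\hat v_k+\int\phi_kF\,dt$. Set
$$E_k=y_k-\bar y(t_k),\quad\dot E_k=\frac{E_k-E_{k-1}}\tau,\quad d_k=v_k-\hat v_k,\quad\varrho_k=\frac{\hat v_k-\hat v_{k-1}}2.$$
An index $k-\frac12$ denotes the mean of two consecutive values, and $Y_k=\tau\sum_{i\le k}E_{i-1/2}$. The first equation of (2.4) and the sum of the second give
$$\dot E_k+\varrho_k=d_{k-1/2},\qquad d_k+BE_k+AY_k=\delta_k,\tag{5.1}$$
where $\delta_0=0$ and, with the nodal interpolant $\bar y_\tau$,
$$\delta_k=\int_{I_k}\frac{t-t_{k-1}}\tau F\,dt+A\int_0^{t_k}(\bar y-\bar y_\tau)\,dt.$$
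By Lemma 2.2,
$$\sum_k\|\delta_k\|_{V^*}^2\le C\tau,\qquad\tau\sum_{k\ge2}\|\varrho_k\|_V^2\le C,\qquad\sum_{k\ge1}\|\varrho_k\|^2\le C.\tag{5.2}$$

*Stability.* Taking differences in (5.1) yields
$$d_k-d_{k-1}+\tau B\dot E_k+\tau AE_{k-1/2}=\delta_k-\delta_{k-1}.$$
We test with $\dot E_k+\varrho_k$ for $k\ge2$, and with $\dot E_1=d_1/2-\varrho_1$ for $k=1$. Young's inequality, (5.2) and Gronwall's lemma give
$$\max_k\|d_k\|^2+\tau\sum_k\|\dot E_k\|_V^2\le C.\tag{5.3}$$
Together with Lemma 2.2, this is (2.6a).

*Accuracy.* Taking means in (5.1) yields
$$\dot E_k+BE_{k-1/2}+AY_{k-1/2}=\delta_{k-1/2}-\varrho_k.$$
We test with $\tau\dot E_k$ and sum. By (5.2) and (5.3), the right hand side contributes at most $C\tau+\frac\tau2\sum\|\dot E_k\|^2$. For the elastic term we use
$$\tau\sum_{i\le k}a(Y_{i-1/2},\dot E_i)=a(Y_k,E_k)-\tau\sum_{i\le k}a(E_{i-1/2},E_{i-1/2}).$$
Gronwall's lemma then gives
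$$\tau\sum_k\|\dot E_k\|^2+\max_k\|E_k\|_V^2\le C\tau.\tag{5.4}$$
This proves the error bound and the first condition in (2.6b).

*Complementarity.* For $w\in K^N$, the convex combination $\bar y+\sum\phi_k(w_k-\bar y)$ is admissible in Definition 2.1. Therefore
$$\sum_k\langle\lambda_k,w_k-y_k\rangle\le\Lambda(\zeta),\qquad\zeta=\sum_k\phi_k(\bar y-y_k).$$
We have $\zeta=\bar y-y_\tau(\cdot+\tau)$ on $[0,t_{N-1}]$ and $\zeta=\phi_N(\bar y-y_N)$ on $I_N$. By (2.2) and (5.4), $\|\zeta\|_{C(I,V)}+\|\dot\zeta\|_{L^1(I,H)}\le C\sqrt\tau$. Since $\dot{\bar y}\in L^\infty(I,H)$, it follows that $\Lambda(\zeta)\le C\sqrt\tau$. $\square$

**Theorem 5.2 (Convergence for All Data).** *For all finite energy data, problem* (P) *has a minimizer, and there is $M_0$, depending only on the data, with the following property. If $M\ge M_0$, $\epsilon_\tau\to0$ and $\epsilon_\tau/\sqrt\tau\to\infty$, then*
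$$\lim_{\tau\to0}\,\inf(\mathrm P_\tau^{M,\epsilon_\tau})=\min(\mathrm P).$$
*Every sequence of feasible points that are optimal up to $o(1)$ has a subsequence for which $(y_\tau,u_\tau)$ converges strongly in $C(I,H)\times U$ to a minimizer of* (P).

*Proof.* By Lemmas 2.3 and 2.2, there is a weak solution for $u=0$ whose cost is at most a constant $C_J$ determined by the data. In (P), it therefore suffices to consider controls with $\alpha\|u\|_U^2\le2C_J$. Let $M_0$ be the constant of Lemma 5.1 for this bound. For every such feasible pair $(\bar y,\bar u)$ and small $\tau$, that lemma provides feasible points of the relaxed problem whose costs tend to $J(\bar y,\bar u)$. Hence
$$\limsup_{\tau\to0}\,\inf(\mathrm P_\tau^{M,\epsilon_\tau})\le\inf(\mathrm P).$$

In particular, almost optimal controls are bounded. By Lemma 2.3, every sequence of almost optimal points has a subsequence with a feasible limit $(y,u)$ and $J(y,u)\le\liminf J_\tau\le\inf(\mathrm P)$. So $(y,u)$ is a minimizer and the optimal values converge. The tracking terms converge as well. Therefore $\|u_\tau\|_U\to\|u\|_U$, and the controls converge strongly. $\square$

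## 6 Conclusion and Outlook

In the generality of [11], the time discretized control problems do not converge to the continuous one. In the limit, their optimal values are upper bounds for the continuous value, and by Corollary 4.7 they can exceed it by an arbitrarily large factor even without external loads. With an energy bound and a vanishing tolerance $\epsilon_\tau\gg\sqrt\tau$ in the contact conditions, the same Newmark equations give a convergent approximation for all finite energy data.

Our example starts in contact, and its initial velocity is only shown to lie in $H^s$ for $s<1$. We do not know whether the unrelaxed scheme can have a gap for initial velocities in $V$, or for a positive initial distance from the obstacle. Theorem 5.2 concerns global minimizers and gives no rate for the controls. The limiting behavior of stationary points of the relaxed problems is not addressed here.

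## References

[1] J. Ahn and D. E. Stewart. Dynamic frictionless contact in linear viscoelasticity. *IMA J. Numer. Anal.*, 29:43–71, 2009.

[2] J. M. Ball and G. Knowles. A numerical method for detecting singular minimizers. *Numer. Math.*, 51:181–197, 1987.

[3] P. Ballard. The dynamics of discrete mechanical systems with perfect unilateral constraints. *Arch. Ration. Mech. Anal.*, 154:199–274, 2000.

[4] P. Brenner and V. Thomée. On rational approximations of semigroups. *SIAM J. Numer. Anal.*, 16:683–694, 1979.

[5] C. Eck, J. Jarušek, and M. Krbec. *Unilateral Contact Problems*. Chapman & Hall/CRC, 2005.

[6] R. Hersh and T. Kato. High-accuracy stable difference schemes for well-posed initial-value problems. *SIAM J. Numer. Anal.*, 16:670–682, 1979.

[7] C. Kane, E. A. Repetto, M. Ortiz, and J. E. Marsden. Finite element analysis of nonsmooth contact. *Comput. Methods Appl. Mech. Engrg.*, 180:1–26, 1999.

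[8] C. Klapproth, A. Schiela, and P. Deuflhard. Consistency results on Newmark methods for dynamical contact problems. *Numer. Math.*, 116:65–94, 2010.

[9] H. Lamb. On the propagation of tremors over the surface of an elastic solid. *Philos. Trans. Roy. Soc. London A*, 203:1–42, 1904.

[10] B. S. Mordukhovich. Discrete approximations and refined Euler–Lagrange conditions for nonconvex differential inclusions. *SIAM J. Control Optim.*, 33:882–915, 1995.

[11] G. Müller and A. Schiela. On the control of time discretized dynamic contact problems. Preprint, University of Bayreuth, February 27, 2017.

[12] A. Petrov and M. Schatzman. Mathematical results on existence for viscoelastodynamic problems with unilateral constraints. *SIAM J. Math. Anal.*, 40:1882–1904, 2009.

[13] P. Piersanti. Existence of solutions for time-dependent Signorini-type problems in linearised viscoelasticity. arXiv:2504.02619, 2025.

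[14] M. Schatzman. A class of nonlinear differential equations of second order in time. *Nonlinear Anal.*, 2:355–373, 1978.

[15] S. Scholtes. Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. *SIAM J. Optim.*, 11:918–936, 2001.

[16] D. E. Stewart. Nonuniqueness and fractional index convolution complementarity problems. *Electron. J. Differential Equations*, 2014(226):1–9, 2014.

[17] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.
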